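# A double projection method for variational inequalities with a parameter-dependent dual solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ye and He showed that one solution of the dual (Minty) variational inequality can take the place of monotonicity. We allow this solution to depend on $k$ known Lipschitz features of the test point, with an error proportional to the mismatch in the features. For Lipschitz operators on compact convex subsets of $\mathbb R^n$, and with $k$ and the error constant fixed, we reach natural residual $\varepsilon$ at a cost polynomial in $n$ and $1/\varepsilon$. The method uses $\varepsilon^{-2k}$ adaptive rounds of operator evaluations, up to a factor $n^2$ and logarithms. The exponent $2k$ is optimal among randomized algorithms making at most $2^{n/2}$ evaluations, once $n$ exceeds a constant multiple of $\log(1/\varepsilon)$. For the total number of evaluations the optimal exponent is $2$ when $k=1$, and lies between $2k$ and $3k-1$ in general.

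**Key words:** Variational inequality, Minty condition, double projection method, oracle complexity.

**AMS subject classifications.** 90C33; 90C60; 65K15

## 1. Introduction

Let $C\subset\mathbb R^n$ be nonempty, compact and convex, and let $F:C\to\mathbb R^n$. The problem VI$(F,C)$ asks for $x^*\in C$ with $\langle F(x^*),y-x^*\rangle\ge0$ for all $y\in C$. Its set of dual solutions is
$$S_D:=\{x\in C\mid \langle F(y),y-x\rangle\ge0\ \text{ for all }y\in C\}.$$
Write $r_\mu(x):=x-P_C(x-\mu F(x))$ for the natural residual, and $r:=r_1$. A point $x\in C$ is an *$\varepsilon$-solution* if $\|r(x)\|\le\varepsilon$.

Building on [2, 3], Ye and He [1] gave a double projection method that converges whenever $F$ is continuous and $S_D\ne\emptyset$. A set-valued version appears in [4]. For Lipschitz $F$, Anagnostides, Farina, Sandholm and Zhang [5] solved such problems in time polynomial in $n$ and $\log(1/\varepsilon)$; see also [6]. Without any structural assumption, exponentially many evaluations of $F$ are needed [7, 8].

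We study the range between these two cases. Relaxations such as the weak Minty condition [9] still use one reference point for all of $C$. Here the reference point may move.

After scaling, assume that
$$C\text{ lies in the unit ball},\qquad \|F(x)\|\le1,\qquad \|F(x)-F(y)\|\le\tfrac12\|x-y\|. \tag{1}$$
Let $a:C\to[0,1]^k$ be a known *feature map* with $\|a(x)-a(y)\|_\infty\le\|x-y\|$, and let $M\ge1$ be known. We replace $S_D\neq\emptyset$ by the following condition: for every $s\in[0,1]^k$ there is $x^*(s)\in C$ such that
$$\langle F(y),y-x^*(s)\rangle\ge-M\|a(y)-s\|_\infty\quad\text{for all }y\in C. \tag{2}$$
The map $s\mapsto x^*(s)$ is unknown and may be discontinuous. For $k=0$ the condition says that $S_D\ne\emptyset$. For $k=n$ and suitable $a$ and $M$, it holds for every $F$ satisfying (1). In between, it covers operators that have a dual solution once $k$ variables, or $k$ aggregates, are frozen (Proposition 2.1).

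A *round* is a batch of evaluations of $F$ at points chosen before any of their values is seen. Constants in $O(\cdot)$ depend only on $k$. Our results, for fixed $k\ge1$ and $M$, are these.

(a) Under (1) and (2), an $\varepsilon$-solution can be found with $\varepsilon^{-2k}$ rounds and $\varepsilon^{-(3k-1)}$ evaluations, up to a factor $n^2$ and logarithms. A second version has polynomial bounds independent of $n$ (Theorem 3.1).

(b) Let $\varepsilon$ be small and $n$ at least a constant multiple of $\log(1/\varepsilon)$. Every randomized algorithm making at most $2^{n/2}$ evaluations needs $\varepsilon^{-2k}$ rounds, up to logarithms. This holds even on product sets where the dual inequality is exactly solvable in all but $k$ variables (Theorem 4.1).

Thus one unrestricted variable destroys the logarithmic dependence on $\varepsilon$ obtained in [5]. This does not happen if the operator is monotone in the other variables (Proposition 3.1). For $k\ge2$ we do not determine the optimal total number of evaluations. Also, unlike [1], we assume Lipschitz continuity and study only $\varepsilon$-solutions.

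Grids over $k$ parameters are familiar from quadratic programs with few negative eigenvalues [10] and games of fixed rank [11], where each frozen subproblem is convex. Here the points $x^*(s)$ cannot be computed efficiently [5, Proposition 1.15], and the solutions that can be computed form nonconvex sets. The way around this comes from [1]. An iterate that satisfies all stored half-spaces can serve as a dual solution until a new half-space refutes it. We keep one such iterate at every grid node.

Interpolating the iterates and taking a fixed point resembles deterministic calibration [12]. The bisection follows [7, 8], and the use of a strict cut inside the ellipsoid method is from [5].

Section 2 describes the algorithm, Section 3 bounds its cost, and Section 4 constructs the worst-case examples.

## 2. Algorithm and preliminary results

For a cubical grid in $\mathbb R^k$, the multilinear interpolation weights are nonnegative and sum to one. At any point they are supported on the vertices of one cell, so one of them is at least $2^{-k}$. If the difference quotients along grid edges have norm at most $b$, the interpolant is $kb$-Lipschitz for $\|\cdot\|_\infty$.

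Fix $\varepsilon\in(0,1)$. Put $N=\lceil16M/\varepsilon^2\rceil$ and $m=\lceil6k/\varepsilon\rceil$, and let $p$ be the least power of two with $p\ge4kN$. We use three grids on $[0,1]^k$:

- a *coarse* grid of spacing $1/N$, with nodes $v$ and weights $\varphi_v$;
- a *medium* grid of spacing $1/(Nm)$, with nodes $w$ and weights $\psi_w$;
- a *fine* grid of spacing $1/(Np)$, with its standard Kuhn triangulation.

Every coarse node carries an iterate $x_v\in C$. Define
$$\hat x(s)=\sum_v\varphi_v(s)x_v,\qquad z_w=P_C\big(\hat x(w)-F(\hat x(w))\big),\qquad \hat y(s)=\sum_w\psi_w(s)z_w .$$
A fine node $s$ receives bits $b_1(s),\dots,b_k(s)$. We set $b_i(s)=0$ if $s_i=0$, or if $0<s_i<1$ and $a_i(\hat y(s))>s_i$. Otherwise $b_i(s)=1$. The *label* of $s$ is the number of leading zeros among its bits.

A simplex is *complete* if it carries all the labels $0,\dots,k$. The *index* of a box made of fine cells is the parity of the number of complete simplices in it.

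**Algorithm 2.1.** Choose $x^0\in C$ and put $x_v=x^0$ for all $v$. Compute the indices of the coarse cells. Use one of the rules (P), (E) throughout.

Step 1. Take a coarse cell of index 1. Halve it repeatedly, keeping a half of index 1, until a fine cell remains. Let $s$ be a vertex of a complete simplex in that cell.

Step 2. If $\|r(\hat x(w))\|\le\varepsilon$ for some $w$ with $\psi_w(s)>0$, return $\hat x(w)$. Otherwise put $y=\hat y(s)$ and choose $v$ with $\varphi_v(s)>0$ and
$$\langle F(y),x_v-y\rangle>\varepsilon^2/4. \tag{3}$$

Step 3. Revise $x_v$ by the chosen rule. Recompute the indices of the coarse cells with vertex $v$, and go to Step 1.

*Rule (P).* Store the half-space $\{x:\langle F(y),x-y\rangle\le\varepsilon^2/8\}$ at $v$. Project $x_v$ onto the intersection of $C$ with all half-spaces stored at $v$.

*Rule (E).* The node $v$ stores an ellipsoid $E_v$ with centre $c_v$, initially the ball of radius 3 about $x^0$. To *cut by $g$* means to replace $E_v$ by the smallest ellipsoid containing $\{x\in E_v:\langle g,x-c_v\rangle\le0\}$. Cut by $F(y)$. Then, as long as $\operatorname{dist}(c_v,C)>\vartheta:=\varepsilon^2/16$, cut by $c_v-P_C(c_v)$. Finally put $x_v=P_C(c_v)$.

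Rule (P) is the update of [1], with a relaxed half-space. We need three known facts.

**Lemma 2.1.** ([1, 13]) For $x\in C$ we have $\langle F(x),r(x)\rangle\ge\|r(x)\|^2$. If $K$ is closed and convex and $x^*\in K$, then $\|P_K(x)-x^*\|^2\le\|x-x^*\|^2-\operatorname{dist}^2(x,K)$.

**Lemma 2.2.** ([14]) A cut takes $O(n^2)$ arithmetic operations and multiplies the volume of the ellipsoid by at most $e^{-1/(2n+2)}$.

**Lemma 2.3.** ([15]) Suppose that $b_i(s)=0$ whenever $s_i=0$, and $b_i(s)=1$ whenever $s_i=1$. Then $[0,1]^k$ has index 1. The index of any box is the parity of the number of $(k-1)$-simplices on its boundary that carry the labels $0,\dots,k-1$.

In particular, an index can be computed from boundary labels alone.

**Proposition 2.1.** Assume (1). Condition (2) holds in each of the following cases.

(a) $S_D\ne\emptyset$.

(b) $F(y)=\Phi(a(y),y)$, where $\|\Phi(s,y)-\Phi(s',y)\|\le\frac M2\|s-s'\|_\infty$ and every $\Phi(s,\cdot)$ has a dual solution on $C$.

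(c) $C=U\times X$ with $U\subset\mathbb R^k$, and for every $u\in U$ there is $z^*(u)\in C$ with
$$\langle F(u,x),(u,x)-z^*(u)\rangle\ge0\quad\text{for all }x\in X.$$
Here $a_i(u,x)=(1+u_i)/2$ and $M=8\sqrt k$.

*Proof.* Case (a) is immediate. In case (b), let $x^*(s)$ be a dual solution for $\Phi(s,\cdot)$ and use $\operatorname{diam}C\le2$.

In case (c), choose $u\in U$ whose feature vector is nearest to $s$ in $\|\cdot\|_\infty$, and put $x^*(s)=z^*(u)$. For $y=(u',x)$ we then have $\|u'-u\|\le4\sqrt k\,\|a(y)-s\|_\infty$. By (1),
$$\langle F(y),y-z^*(u)\rangle\ge\langle F(u,x),(u,x)-z^*(u)\rangle-2\|u'-u\|\ge-2\|u'-u\|.\qquad\square$$

Case (b) includes a monotone operator plus an arbitrary Lipschitz function of $k$ aggregates.

For case (c), write $F=(F_U,F_X)$. We say that $F$ has *dual solutions in all but $k$ variables* if every $F_X(u,\cdot)$ has a dual solution $x^*(u)$ on $X$. Then (c) holds with $z^*(u)=(u,x^*(u))$. An example is the operator of a smooth problem $\min_u\max_xf(u,x)$ with $f(u,\cdot)$ quasiconcave, with no convexity in $u$; see [1, Proposition 2.1(b)].

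**Lemma 2.4.** Assume (1). Step 1 can be carried out, and it yields $\|a(\hat y(s))-s\|_\infty\le1/N$.

*Proof.* Indices add modulo 2, so Lemma 2.3 gives the first claim.

The values of $\hat x$ at adjacent medium nodes differ by at most $2/m$. The map $x\mapsto P_C(x-F(x))$ is $\frac32$-Lipschitz. Therefore
$$\|\hat y(s)-\hat y(s')\|\le3kN\|s-s'\|_\infty. \tag{4}$$
The function $f_i(s)=a_i(\hat y(s))-s_i$ is nonnegative where $b_i=0$ and nonpositive where $b_i=1$. In a complete simplex, the vertex with label $k$ has $b_i=0$, and the vertex with label $i-1$ has $b_i=1$. So at each vertex of the simplex,
$$|f_i|\le\frac{3kN+1}{Np}\le\frac1N.\qquad\square$$

**Lemma 2.5.** Assume (1) and (2). If the algorithm does not stop in Step 2, then a node $v$ with $\varphi_v(s)>0$ satisfying (3) exists. Every such node satisfies
$$\langle F(y),x^*(v)-y\rangle\le\varepsilon^2/8. \tag{5}$$

*Proof.* Let $\psi_w(s)>0$ and put $r_w=\hat x(w)-z_w$, so that $\|r_w\|>\varepsilon$. Since $\hat y(w)=z_w$, inequality (4) gives $\|y-z_w\|\le3k/m\le\varepsilon/2$. Hence $\|y-\hat x(w)\|\le\frac32\|r_w\|$. By Lemma 2.1 and (1),
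$$\langle F(y),r_w\rangle\ge\|r_w\|^2-\tfrac12\|y-\hat x(w)\|\,\|r_w\|\ge\tfrac14\|r_w\|^2>\varepsilon^2/4 .$$
The map $\hat x$ is multilinear on each medium cell, so $\sum_w\psi_w(s)\hat x(w)=\hat x(s)$. It follows that
$$\sum_v\varphi_v(s)\langle F(y),x_v-y\rangle=\sum_w\psi_w(s)\langle F(y),r_w\rangle>\varepsilon^2/4,$$
and some $v$ with $\varphi_v(s)>0$ satisfies (3).

For such $v$, Lemma 2.4 gives $\|a(y)-v\|_\infty\le2/N$. Now (5) follows from (2) and $2M/N\le\varepsilon^2/8$. $\square$

## 3. Complexity analysis

**Theorem 3.1.** Assume (1) and (2) with $k\ge1$. Put $\ell=\log(2M/\varepsilon)$ and
$$T=256\,\varepsilon^{-4}\ \text{ for rule (P)},\qquad T=2n(n+1)\ln(48/\varepsilon^2)\ \text{ for rule (E)}.$$
Algorithm 2.1 returns an $\varepsilon$-solution after at most $(N+1)^kT+1$ iterations. It uses
$$O\big(M^k\varepsilon^{-2k}T\ell\big)\ \text{ rounds}\qquad\text{and}\qquad O\big(M^k\varepsilon^{-(3k-1)}T\ell\big)\ \text{ evaluations of }F.$$
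With rule (E) and fixed $k$, the number of arithmetic operations, evaluations of $a$ and projections onto $C$ is polynomial in $n$, $M$ and $1/\varepsilon$.

*Proof.* We first show that each node $v$ is revised at most $T$ times. Put $x^*=x^*(v)$.

Under rule (P), inequality (5) shows that $x^*$ belongs to every half-space stored at $v$. Thus the projection is well defined. By (3) and $\|F(y)\|\le1$, the point $x_v$ is at distance more than $\varepsilon^2/8$ from the new half-space. By Lemma 2.1, each revision decreases $\|x_v-x^*\|^2$ by at least $\varepsilon^4/64$. This quantity is initially at most 4, which gives the bound.

Under rule (E), we claim that $E_v$ always contains the ball of radius $\vartheta$ about $x^*$. This is true initially. Let $x$ belong to that ball. At the start of a revision we have $\|x_v-c_v\|\le\vartheta$, so (3) and (5) give
$$\langle F(y),x-c_v\rangle\le2\vartheta+\langle F(y),x^*-x_v\rangle<2\vartheta-\varepsilon^2/8=0 .$$
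For a cut by $g=c_v-P_C(c_v)$ with $\|g\|>\vartheta$, we have
$$\langle g,x-c_v\rangle\le\vartheta\|g\|+\langle g,x^*-P_C(c_v)\rangle-\|g\|^2<0 .$$
This proves the claim. By Lemma 2.2, the number of cuts at $v$ is at most $2n(n+1)\ln(3/\vartheta)=T$.

Every iteration except the last revises one node, so the bound on iterations follows.

We next count evaluations. Initially $\hat x$ is constant, and the single value $F(x^0)$ determines all labels. The labels in a coarse cell depend only on the iterates at its vertices. Hence Step 3 affects at most $2^k$ cells, and their indices are determined by their boundaries.

Consider an axis-parallel $(k-1)$-dimensional slice of a coarse cell. Its labels require $z_w$ at no more than $2(m+1)^{k-1}$ medium nodes, and these values can be obtained in one round. Step 1 uses $k\log_2p=O(\ell)$ slices. Step 3 uses $O(1)$ slices, and Step 2 uses $O(1)$ evaluations. An iteration therefore costs $O(\ell)$ rounds and $O(\varepsilon^{1-k}\ell)$ evaluations.

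The last assertion follows because a slice contains at most $(p+1)^{k-1}$ fine nodes. $\square$

**Remark 3.1.** If $S_D\neq\emptyset$, one node suffices, with $y=P_C(x_v-F(x_v))$. Lemma 2.5 and the count of revisions remain valid. Rule (E) then needs $O(n^2\log(2/\varepsilon))$ evaluations, which is the case treated in [5].

The following routine consequence is included for comparison with Section 4.

**Proposition 3.1.** Assume (1). Let $C=U\times X$ with $U\subset\mathbb R^k$ a cube, and let every $F_X(u,\cdot)$ be monotone. Then an $\varepsilon$-solution can be found in $O(n^2\log^2(2/\varepsilon))$ rounds, with $O(\varepsilon^{2-2k}n^2\log^2(2/\varepsilon))$ evaluations.

*Proof.* Put $\lambda=\varepsilon/8$. Let $x_\lambda(u)$ solve the variational inequality on $X$ with the strongly monotone operator $x\mapsto(F_X(u,x)+\lambda x)/2$. Strong monotonicity shows that $x_\lambda$ is $1/(2\lambda)$-Lipschitz. It also bounds $\|x-x_\lambda(u)\|$ by $3/\lambda$ times the residual of this problem at $x$ [13, Theorem 2.3.3]. By Remark 3.1, a point $\tilde x(u)$ within $\varepsilon/(16k)$ of $x_\lambda(u)$ costs $O(n^2\log(2/\varepsilon))$ evaluations. The $X$-part of $r(u,\tilde x(u))$ has norm at most $\lambda+\frac52\cdot\frac{\varepsilon}{16k}<\varepsilon/2$.

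Take a dyadic grid on $U$ whose spacing is a sufficiently small multiple of $\varepsilon^2$. Label its nodes as in Section 2, comparing $P_U(u-F_U(u,\tilde x(u)))$ with $u$. As in Lemma 2.4, the $U$-part of the residual has norm at most $\varepsilon/2$ at a vertex of a complete simplex. Bisection of $U$ finds such a simplex using $O(\log(2/\varepsilon))$ slices. Each slice has $O(\varepsilon^{2-2k})$ nodes, which can be treated in parallel. $\square$

## 4. Worst-case examples

**Theorem 4.1.** For every $k\ge1$ there are constants $c_0,c_1>0$ with the following property. Let $0<\varepsilon<c_0$ and $n\ge c_1\log(1/\varepsilon)$. Then there are a compact convex set $C=U\times X\subset\mathbb R^n$, with $U$ a $k$-dimensional cube, and a random operator $F$ such that:

(a) every realization of $F$ satisfies (1) and has dual solutions in all but $k$ variables;

(b) any randomized algorithm making at most $2^{n/2}$ evaluations in at most
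$$c_0\big(\varepsilon\log(1/\varepsilon)\big)^{-2k}$$
rounds returns an $\varepsilon$-solution with probability at most $2^{1-n/4}$.

The idea is to make the algorithm follow a long curve and learn a new random key after each step of length $\delta^2$, where $\delta$ is of order $\varepsilon\log(1/\varepsilon)$. A Lipschitz field cannot change by $\delta$ over such a short step in $u$. We therefore add variables from which $u$ can be read at that resolution. Their contribution to the dual inequality pays for any misreading.

The construction borrows Assouad's multiscale helix [16], McShane's extension formula [17], the chain in Nesterov's Chebyshev–Rosenbrock function (see [18]), and the gradual exposure of random data used for parallel lower bounds [19].

Let $J\ge1$, and let $\Xi$ be the product of $J+1$ closed unit discs in $\mathbb R^2$. For $s\in[-1,1]$ and $\xi=(\xi_0,\dots,\xi_J)\in\Xi$, define
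$$\omega_l(s)=(\cos2^ls,\ \sin2^ls),\qquad Q(s,\xi)=\sum_{l=0}^J2^{-l}\|\xi_l-\omega_l(s)\|^2,$$
$$D(s,\xi)=\big(2^{-l}(\xi_l-\omega_l(s))\big)_{l=0}^J,\qquad t(\xi)=\min_{s\in[-1,1]}\{s+10\,Q(s,\xi)\}.$$
With $\omega=(\omega_0,\dots,\omega_J)$, we have $\langle D(s,\xi),\xi-\omega(s)\rangle=Q(s,\xi)$. The map $D$ is $\sqrt{J+1}$-Lipschitz in $s$ and $1$-Lipschitz in $\xi$.

**Lemma 4.1.** For $u\in[-1,1]$ and $\xi,\xi'\in\Xi$ the following hold.

(i) $|t(\xi)-u|\le10\,Q(u,\xi)+2^{-J}$.

(ii) $Q(u,\xi)\le8\|D(u,\xi)\|$.

(iii) If $2^{-J}\le\delta$, $\|D(u,\xi)\|\le2\delta$ and $\|\xi'-\xi\|\le\delta$, then $t(\xi')-t(\xi)\le O(\sqrt J\,\delta)\,\|\xi'-\xi\|$.

*Proof.* We first show that for every $s\in[-1,1]$,
$$|s-u|\le5Q(s,\xi)+5Q(u,\xi)+2^{-J}. \tag{6}$$
We may assume $|s-u|\ge2^{-J}$. Choose $l$ with $2^{-l}\le|s-u|\le2^{1-l}$. Then $\|\omega_l(s)-\omega_l(u)\|^2\ge4\sin^2(1/2)>0.9$, and so
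$$Q(s,\xi)+Q(u,\xi)\ge2^{-l-1}\|\omega_l(s)-\omega_l(u)\|^2\ge|s-u|/5 .$$

Now let $s$ attain the minimum defining $t(\xi)$. By (6),
$$u-5Q(u,\xi)-2^{-J}+5Q(s,\xi)\le t(\xi)\le u+10\,Q(u,\xi).$$
This proves (i). It also gives $5Q(s,\xi)\le15Q(u,\xi)+2^{-J}$, and then (6) yields
$$|s-u|\le20\,Q(u,\xi)+2^{1-J}. \tag{7}$$

For (ii), put $b=\|D(u,\xi)\|$. The $l$-th term of $Q(u,\xi)$ is at most $\min\{4\cdot2^{-l},2^lb^2\}$. The terms with $2^{-l}\le b/2$ sum to at most $4b$, and so do the others.

Under the assumptions of (iii), part (ii) and (7) give $|s-u|=O(\delta)$. Hence $\|D(s,\xi)\|=O(\sqrt J\,\delta)$. The claim follows from
$$t(\xi')-t(\xi)\le10\big(Q(s,\xi')-Q(s,\xi)\big)\le20\|D(s,\xi)\|\,\|\xi'-\xi\|+10\|\xi'-\xi\|^2.\qquad\square$$

**Example 4.1.** We postpone the normalization (1). Set
$$R=2^{k+3},\quad \alpha=\frac1{40kR^3},\quad 0<\delta\le\min\Big\{\frac1{648},\frac1R\Big\},\quad \tau=\delta^2,\quad J=\Big\lceil\log_2\frac{4kR}\tau\Big\rceil .$$
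Let $Y$ be the ball of radius $R\delta$ in $\mathbb R^d$, and put $C_0=[-1,1]^k\times\Xi^k\times Y$. Its points are written $x=(u,\xi,\eta)$ with $\xi=(\xi^1,\dots,\xi^k)$. Write $t=(t(\xi^1),\dots,t(\xi^k))$.

Give each node of $\tau\mathbb Z^k$ an independent *key*, uniformly distributed in the ball of radius $R$ in $\mathbb R^d$. Let $h:\mathbb R^k\to\mathbb R^d$ be the multilinear interpolant of the keys. Then $\|h\|\le R$, and $h$ is $(2kR/\tau)$-Lipschitz for $\|\cdot\|_\infty$.

Put $\chi(b)=\min\{1,\max\{0,1-b\}\}$ and
$$g_j(t)=t_{j+1}-\tfrac12\cos\frac{t_j}{8\tau}\qquad(1\le j<k).$$
When $k=1$, take $\|g(t)\|_\infty=0$. Define the $\xi$-component of the operator by $F_\xi=(D(u_i,\xi^i))_{i=1}^k$, and let
$$\kappa=\chi\big(\|F_\xi\|/\delta-1\big),\qquad\theta=\chi\big(16\|g(t)\|_\infty-1\big),\qquad\sigma=\chi(4t_1+3),$$
$$e=\eta/\delta-h(t),\qquad\varrho=\|e\|.$$
The other components are
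$$\begin{aligned}
F_{u_1}&=\delta\kappa\,\big(1-2\theta\,\chi(\varrho-2)\big),\\
F_{u_{j+1}}&=\delta\kappa\,g_j(t)\qquad(1\le j<k),\\
F_\eta&=\delta\lambda e,\qquad\text{where }\ \lambda=\alpha\kappa\theta\,\big(1-\chi(\varrho-1)\big)\max\{\chi(\varrho-3),\sigma\}.
\end{aligned}\tag{8}$$

**Lemma 4.2.** The norm and the Lipschitz constant of $F$ on $C_0$ are bounded by a number $\Lambda\ge1$ with $\Lambda=O(\sqrt J)$, independent of $d$ and of the keys.

*Proof.* This is clear for $F_\xi$. The other components have the form $\kappa\Psi$. Here $\kappa$ is $O(\sqrt J/\delta)$-Lipschitz. Also $\|\Psi\|=O(\delta)$, since $t$ is bounded by Lemma 4.1(i) and $Q\le8$.

These two facts give the required estimate between $x$ and $x'$ if $\|x-x'\|\ge\delta$, or if $\kappa$ vanishes at one of the two points. In the remaining case, Lemma 4.1(iii) applies in both directions and gives
$$\|t-t'\|_\infty\le O(\sqrt J\,\delta)\|x-x'\|.$$
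The functions $h,g,\theta,\sigma$ are $O(\delta^{-2})$-Lipschitz in $t$. Thus each bounded factor in $\Psi/\delta$ changes by at most $O(\sqrt J/\delta)\|x-x'\|$, which proves the estimate. $\square$

**Lemma 4.3.** For every $u\in[-1,1]^k$, the point $\big((\omega(u_i))_{i=1}^k,\ \delta h(u)\big)$ is a dual solution for $(F_\xi,F_\eta)(u,\cdot)$ on $\Xi^k\times Y$.

*Proof.* We must show that
$$\sum_iQ(u_i,\xi^i)+\delta^2\lambda\,\langle e,\ e+h(t)-h(u)\rangle\ge0. \tag{9}$$
Note that $0\le\lambda\le\alpha$, and that $\lambda=0$ unless $\|e\|>1$. If $\|h(t)-h(u)\|\le1$, both terms in (9) are therefore nonnegative.

Otherwise $\|t-u\|_\infty>\tau/(2kR)$. Since $2^{-J}\le\tau/(4kR)$, Lemma 4.1(i) shows that the first term is at least $\tau/(40kR)=\alpha R^2\delta^2$. The second is at least $-\alpha\delta^2\|h(t)-h(u)\|^2/4\ge-\alpha R^2\delta^2$. $\square$

**Lemma 4.4.** Let $0<\mu\le1$, and let $x\in C_0$ satisfy $\|r_\mu(x)\|\le\mu\alpha\delta/32$. Then $\theta=1$, $\varrho<2$ and $t_1>3/4$.

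*Proof.* The step $-\mu F$ moves each block $\xi^i_l$ part of the way towards $\omega_l(u_i)$, and moves $\eta$ part of the way towards $\delta h(t)\in Y$. So the projection does not act on these variables, and $\|(F_\xi,F_\eta)\|\le\alpha\delta/32$. Hence $\kappa=1$, and Lemma 4.1 gives $\|t-u\|_\infty\le81\delta\le1/8$.

If $F_{u_i}\ge\delta/16$, the $i$-th component of the residual is $\min\{\mu F_{u_i},1+u_i\}$. This forces $1+u_i\le1/32$. The same argument applies with the signs reversed. Thus
$$F_{u_i}\ge\delta/16\ \Rightarrow\ t_i<-3/4,\qquad F_{u_i}\le-\delta/16\ \Rightarrow\ t_i>3/4. \tag{10}$$
If $g_j(t)\ge1/16$, then (10) gives $t_{j+1}<-3/4$ and hence $g_j(t)<0$, a contradiction. Likewise $g_j(t)\le-1/16$ is impossible. So $\theta=1$.

Suppose $\varrho\ge2$. The bound on $F_\eta$ forces $\max\{\chi(\varrho-3),\sigma\}<1$, that is, $\varrho>3$ and $t_1>-3/4$. Then $F_{u_1}=\delta$, contrary to (10). Therefore $\varrho<2$ and $F_{u_1}=-\delta$, and (10) gives $t_1>3/4$. $\square$

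Let $\mathcal T=\{t\in\mathbb R^k:\|g(t)\|_\infty<1/8\}$. Outside $\mathcal T$ we have $\theta=0$.

**Lemma 4.5.** Consider a finite chain of points in $\mathcal T$ with steps shorter than $2\tau$ in $\|\cdot\|_\infty$. If its first coordinate goes from below $-1/2$ to above $3/4$, it has at least $16(8\delta)^{-2k}$ steps.

*Proof.* Call a segment of the chain a *$j$-crossing* if $t_j$ goes from at most $-1/4$ to at least $1/4$ along it, or the reverse.

During a $j$-crossing, $t_j$ passes, in order, within $2\tau$ of each point $8\pi\tau i\in[-1/4,1/4]$ with $i\in\mathbb Z$. At such a passage, $\frac12\cos(t_j/8\tau)$ is within $1/8$ of $(-1)^i/2$. Since $|g_j|<1/8$, it follows that $(-1)^it_{j+1}>1/4$.

Thus, for $j<k$, a $j$-crossing contains at least $2\lfloor1/(32\pi\tau)\rfloor\ge1/(64\tau)$ crossings of coordinate $j+1$, no two sharing a step. The whole chain is a 1-crossing, and a $k$-crossing has at least $1/(4\tau)$ steps. The total number of steps is therefore at least $(64\tau)^{1-k}/(4\tau)=16(8\delta)^{-2k}$. $\square$

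**Lemma 4.6.** Suppose that a randomized algorithm makes at most $q$ evaluations of the operator of Example 4.1 in $\nu\le(8\delta)^{-2k}$ rounds. Then its output satisfies the conclusion of Lemma 4.4 with probability at most $(q+1)2^{-d}$.

*Proof.* We may assume that the algorithm respects these limits whatever answers it receives. Treat its output as a query in round $\nu+1$.

Let $V(t)$ be the set of nodes of $\tau\mathbb Z^k$ with positive weight at $t$. Define increasing sets of nodes by
$$V_0=\bigcup\{V(t):t\in\mathcal T,\ t_1<-1/2\},\qquad V_j=\bigcup\{V(t):t\in\mathcal T,\ V(t)\cap V_{j-1}\ne\emptyset\}.$$
Call a query in round $j$ *remote* if $t\in\mathcal T$ and $V(t)\cap V_{j-1}=\emptyset$.

At a query in round $j$ that is not remote, either $\theta=0$ or $V(t)\subset V_j$. So the value of $F$ there depends only on the keys in $V_j$. At a remote query we have $\sigma=0$. If in addition $\varrho\ge4$, then $F$ equals the *default value* obtained by putting $\theta=0$ in (8). This value involves no keys.

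Consider a simulated run in which remote queries receive the default value and all others receive the true value. By induction, its queries in round $j$ depend only on the algorithm's randomness and the keys in $V_{j-1}$.

Condition on these data and consider a remote query in round $j$. Some node of $V(t)$ has weight at least $2^{-k}$, and it lies outside $V_{j-1}$. Given all the other keys, the event $\varrho<4$ confines its key to a ball of radius $4\cdot2^k=R/2$. This event has probability at most $2^{-d}$.

Hence, with probability at least $1-(q+1)2^{-d}$, all remote queries have $\varrho\ge4$, and the simulated and true runs coincide.

On this event, suppose that the output satisfies the conclusion of Lemma 4.4. It has $t\in\mathcal T$ and is not remote, so $V(t)\cap V_\nu\ne\emptyset$. Tracing back through the sets $V_j$ gives points $t^0,\dots,t^{\nu+1}=t$ in $\mathcal T$, with $t^0_1<-1/2$, such that consecutive sets $V(t^j)$ intersect. The steps of this chain are shorter than $2\tau$. Lemma 4.5 gives $\nu+1\ge16(8\delta)^{-2k}$, a contradiction. $\square$

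*Proof of Theorem 4.1.* The set $C_0$ lies in the ball of radius $\rho=\sqrt{k(J+2)+1}$. Put
$$C=\rho^{-1}C_0,\qquad \tilde F(x)=\frac{F(\rho x)}{2\rho\Lambda},\qquad\mu=\frac1{2\Lambda}.$$
By Lemmas 4.2 and 4.3, $\tilde F$ satisfies (a). Its residual at $x$ is $\rho^{-1}r_\mu(\rho x)$, where $r_\mu$ refers to $F$ and $C_0$.

Take $\delta=A\varepsilon\log(1/\varepsilon)$ with $A\ge1$. For small $\varepsilon$ we have $\rho\Lambda=O(J)=O(\log(1/\varepsilon))$, with constants independent of $A$. So a large enough $A$, depending only on $k$, gives $\rho\varepsilon\le\mu\alpha\delta/32$. Lemma 4.4 then applies to $\rho x$ for every $\varepsilon$-solution $x$ of VI$(\tilde F,C)$.

Choose $c_0\le(8A)^{-2k}$ so small that $\delta$ is admissible in Example 4.1 whenever $\varepsilon<c_0$. Choose $c_1$ so large that $d:=n-k-2k(J+1)\ge3n/4$. By Lemma 4.6, the probability of success is at most $(2^{n/2}+1)2^{-3n/4}\le2^{1-n/4}$. $\square$

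**Corollary 4.1.** Fix $k\ge1$ and $M\ge8\sqrt k$. Let $\varepsilon$ be small and let $n=\lceil c\log(1/\varepsilon)\rceil$, where $c$ is a sufficiently large constant. Consider algorithms that find an $\varepsilon$-solution, with probability at least $1/2$, of every problem satisfying (1) and (2). Up to powers of $\log(1/\varepsilon)$:

(a) among algorithms making at most $2^{n/2}$ evaluations, the optimal number of rounds is $\varepsilon^{-2k}$;

(b) the optimal number of evaluations lies between $\varepsilon^{-2k}$ and $\varepsilon^{-(3k-1)}$, and so equals $\varepsilon^{-2}$ when $k=1$.

*Proof.* For large $c$ we have $2^{n/2}\ge\varepsilon^{-3k}$, so Algorithm 2.1 with rule (E) respects the limit in (a). Theorem 3.1 gives the upper bounds. Theorem 4.1 and Proposition 2.1(c) give the lower bounds, since an algorithm making $q$ evaluations uses at most $q$ rounds. $\square$
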